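# Sparsifying the Symmetric-Difference Solution for Multi-criteria Submodular Maximization: An Exponential Lower Bound and a Nonlinear Way Around It

Claude

*Autonomous unpublished manuscript*

**Abstract** Du, Li, Xiu and Xu showed that each of $k$ nonnegative symmetric submodular functions can be given more than half of its maximum in expectation, by a lottery over the $2^k-1$ symmetric differences of the maximizers. We ask how far this list of candidate sets can be shortened when it must be fixed before the functions are evaluated. For cut functions, $O(k/\varepsilon^2)$ symmetric differences give ratio $1/2-\varepsilon$. We prove that symmetric submodular functions require $2^{(1-\Theta(\varepsilon))k}$ of them, for fixed small $\varepsilon$ and large $k$. The lower bound holds even if the probabilities depend on the functions and the ground set has $O_\varepsilon(k)$ elements. In contrast, if all Boolean combinations of the maximizers are allowed, then $k^{O_\varepsilon(\log k\log\log k)}$ explicit candidates give ratio $1/2-\varepsilon$, although ratio exactly $1/2$ still requires $2^{k-1}$. Without symmetry, a similar separation holds at ratio $1/4$.

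**Keywords** Multi-criteria · Submodular function maximization · Lower bound · Derandomization · Locally decodable code

## 1 Introduction

Let $X$ be a finite ground set and write $\bar S=X\setminus S$. A function $f:2^X\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$, and *symmetric* if $f(S)=f(\bar S)$ for all $S$. An instance of the $k$-criteria problem consists of nonnegative submodular functions $f_1,\dots,f_k$. Let $A_j$ be a maximizer of $f_j$. Following Du, Li, Xiu and Xu [5], we call a random set $S$ an *$\alpha$-randomized solution* if

$$\mathbf E[f_j(S)]\ge \alpha f_j(A_j),\qquad j=1,\dots,k.$$

Throughout, $k\ge2$ and logarithms are to base two.

For a *pattern* $z\in\mathbb F_2^k$, let $S_z$ be the symmetric difference of the sets $A_j$ with $z_j=1$. For symmetric criteria, a uniformly random nonzero pattern achieves $\alpha=2^{k-1}/(2^k-1)$, and no larger ratio can be guaranteed [5]. For general criteria, adding a random complementation gives half of that ratio. Both guarantees come from the inequality

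$$f(B)+f(\bar B)+f(A\Delta B)+f(\overline{A\Delta B})\ge f(A)+f(\bar A),\tag{1.1}$$

valid for every nonnegative submodular $f$ [5, Lemma 2.1].

The symmetric ratio is optimal, but the solution uses exponentially many sets. We study how much this number can be reduced at a small loss in the ratio.

### 1.1 Templates

A Boolean function $\theta:\{0,1\}^k\to\{0,1\}$ combines the maximizers into the set
$$\{u\in X:\theta(\mathbf 1_{A_1}(u),\dots,\mathbf 1_{A_k}(u))=1\}.$$

**Definition 1.1** A *template* is a nonempty family of Boolean functions of $k$ variables, and its *size* is the number of its members.

(i) It has *ratio* $\alpha$ for a class of criteria if, for every instance in the class and every choice of maximizers, some $\alpha$-randomized solution is supported on the sets that it produces.

(ii) It is a *parity template* if every member is affine over $\mathbb F_2$, so that it produces only sets $S_z$ and their complements.

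The probabilities may thus depend on the functions, and only the candidates are fixed in advance. Our lower bounds allow this dependence. Our constructions do not use it.

### 1.2 Our Contributions

Table 1 collects the bounds for symmetric criteria.

**Table 1** Bounds on the logarithm of the least template size, where $0<\varepsilon<1/2$ and $d=\lceil\log k\rceil$

| Template | Criteria | Ratio | Lower bound | Upper bound |
|---|---|---|---|---|
| Parity | Cuts | $1/2-\varepsilon$ | $\log k$ | $\log\lceil k/\varepsilon^2\rceil$ |
| Parity | Symmetric submodular | $1/2-\varepsilon$ | $(1-500\varepsilon)k-251$ | $(1-2\varepsilon)k+\log 2k$ |
| Arbitrary | Symmetric submodular | $1/2-\varepsilon$ | $\log k$ | $(2d^2/\varepsilon)\log(d/\varepsilon)$ |
| Arbitrary | Either class | $1/2$ | $k-1$ | $k$ (from [5]) |

The first and last rows follow from standard coding arguments. The middle rows are the main results.

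1. *Symmetric differences cannot be sparsified* (Theorem 3.1). Every fixed ratio above $0.498$ requires exponentially many of them, and the exponent tends to that of [5] as the ratio tends to $1/2$. Cut functions are the worst case for the ratio in [5], but they are far from the worst case for the size. The proof constructs submodular functions that keep (1.1) tight on the sets $S_z$ and otherwise take arbitrary prescribed values near $1/2$ on them.

2. *Nonlinear combinations are far more economical* (Theorem 3.4). For fixed $\varepsilon$, an explicit template of quasi-polynomial size has ratio $1/2-\varepsilon$. Sampling from it takes $O_\varepsilon(\log^2k\log\log k)$ random bits, whatever the ground set.

Theorem 4.1 gives the corresponding statements at ratio $1/4$ for general criteria. Corollary 5.1 extends the exponential bound to adaptive deterministic algorithms that use only symmetric differences.

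### 1.3 Background and Applications

In the game of [5], all players must use the same mixed strategy. A template with fixed probabilities lets a mediator prepare that strategy knowing only each player's favourite set. The size of the template is the number of outcomes to prepare, and it governs how much common randomness the players need.

By linear programming, any single instance has an optimal lottery on at most $k$ sets. Those sets depend on the values of the functions, however. A template is a list on which one can evaluate the criteria and then solve the linear program.

### 1.4 Prior and Related Results

Angel, Bampis and Gourvès [2] studied bi-criteria MAX-CUT, and [5] is the direct predecessor of this work. A uniformly random subset of $X$ has ratio $1/2$ for symmetric criteria and $1/4$ in general [7].

The closest recent work concerns universal families, which do not use the maximizers at all. Adamczyk, Ueltzen and Vondrák [1] give distributions, with support polynomial in $|X|$, that approximate the uniform expectation of every nonnegative submodular function. Applied to the $2^k$ atoms generated by the maximizers, they give templates of size $2^{O_\varepsilon(k)}$.

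Chekuri, Ueltzen and Vondrák [4] construct a symmetric submodular function on $\mathbb F_2^k$ for which every affine hyperplane is far from optimal. All hyperplanes have the same value in that example, so it does not apply here, where the maximizer is itself one of the sets $S_z$. Balcan and Harvey [3] construct matroids whose ranks on a large family of sets are high or low at will. The additional difficulty in our setting is that there is no slack in (1.1).

The argument of [5] can be read as two-query local decoding [9] of the Hadamard code. Linear two-query codes have exponential length [8], and we reuse the isoperimetric argument behind that theorem. The new step is to show that ratio near $1/2$ *forces* two-query structure on a parity template. Codes with more queries can also yield templates (Sect. 3.3). However, the shortest constant-query codes known to us have length $2^{2^{O((\log\log k)^2)}}$ [15], improving on [6], and this bound exceeds that of Theorem 3.4. Our construction uses the tree hashing of Wegman and Carter [14], with simple tabulation (see [12]) at each level.

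Section 2 contains preliminary lemmas. Sections 3 and 4 treat symmetric and asymmetric criteria, Sect. 5 gives algorithmic consequences, and Sect. 6 lists open questions.

## 2 Preliminaries

### 2.1 Facts Useful for Existence Analysis

The next lemma iterates the sampling lemma of Feige, Mirrokni and Vondrák [7].

**Lemma 2.1** *Let $f$ be submodular and let $(B_c)$ partition $X$ into possibly empty blocks. Let $R_c\subseteq B_c$ be independent random sets such that every element of $B_c$ lies in $R_c$ with probability $p$. If $\Lambda$ contains each index independently with probability $p$, then*
$$\mathbf E f\Big(\bigcup_c R_c\Big)\ge \mathbf E f\Big(\bigcup_{c\in\Lambda}B_c\Big).$$

*Proof* Let $g$ be submodular on a block $B=\{u_1,\dots,u_n\}$. For $R\subseteq B$, diminishing returns gives
$$g(R)\ge g(\emptyset)+\sum_{u_i\in R}\big[g(\{u_1,\dots,u_i\})-g(\{u_1,\dots,u_{i-1}\})\big].$$
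Hence $\mathbf E g(R)\ge(1-p)g(\emptyset)+pg(B)$ when all marginals equal $p$. Apply this to one block at a time, conditioning on the others. □

### 2.2 Facts Useful for Non-existence Analysis

Let $e_j$ be the $j$th unit vector. A *signing* of the cube is a tuple of functions $\sigma_j:\mathbb F_2^k\to[-1,1]$ with $\sigma_j(z+e_j)=-\sigma_j(z)$. It assigns opposite numbers to the two ends of each edge. The following is a dual form of the edge-isoperimetric inequality used in [8].

**Lemma 2.2** *For every nonempty $Z\subseteq\mathbb F_2^k$ there is a signing with*
$$\sum_j\sigma_j(z)\ge k-\log|Z|\qquad\text{for all }z\in Z.$$
*Moreover, $Z$ spans at most $\frac12|Z|\log|Z|$ edges of the cube.*

*Proof* By the minimax theorem, it suffices to meet the bound in expectation for each distribution $D$ on $Z$. Take $\sigma_j(z)=\operatorname{sgn}(D(z)-D(z+e_j))$. A bit with probabilities $p$ and $1-p$ has entropy at least $1-|2p-1|$. So the entropy of $z_j$ given the other coordinates is at least $1-\mathbf E_D[\sigma_j]$. By the chain rule, these $k$ conditional entropies sum to at most $\log|Z|$, as required.

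For the last assertion, sum the bound over $z\in Z$. If $Z$ spans $e$ edges, their contributions cancel, and so $|Z|(k-\log|Z|)\le k|Z|-2e$. □

Let $G=\mathbb F_2^n$ and $\chi_t(u)=(-1)^{t\cdot u}$. A nonempty multiset $Y$ in $G$ is *$\delta$-biased* [10] if $|\mathbf E_Y\chi_t|\le\delta$ for all $t\ne0$. The group itself is $0$-biased. For $\delta>0$, Hoeffding's inequality and a union bound give $\delta$-biased multisets of size $O(n/\delta^2)$.

**Lemma 2.3** *For each $\tau\in[0,1/10]$ there is $\delta\in[0,\tau]$, independent of $n$ and positive when $\tau>0$, with the following property. Let $Y$ be $\delta$-biased, $y\in[-1,1]^Y$ and $w\in G$. Put $b_t=\mathbf E_Y[y\chi_t]$, $s=|b_0|$ and $H=\{t\neq0:|b_t|>\tau\}$. Then*

$$|b_t|\le1-s+\tau\quad(t\ne0),\tag{2.1}$$
$$\sum_{t\in H}b_t^2\le1-s^2+\tau,\tag{2.2}$$
$$\sum_{t\in H:\ \chi_t(w)=-1}b_t^2\le1-s+\tau.\tag{2.3}$$

*Proof* Inequality (2.1) follows from $|b_t\pm b_0|\le\mathbf E_Y|\chi_t\pm1|\le1+\delta$.

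If $\tau>0$, let $r=\lceil2/\tau^2\rceil$ and $\delta=\tau/(4r^22^r)$. If $\tau=0$, let $r=\infty$ and $\delta=0$. For $T\subseteq G$ with $|T|\le r$, put
$$g=\sum_{t\in T}b_t\chi_t,\qquad g_-=\max\{-g,0\},\qquad M=\sum_{t\in T}b_t^2=\mathbf E_Y[yg]=\mathbf E_G[g^2].$$
Each of $g^2$ and $2g+2g_-^2$ has means over $Y$ and $G$ that differ by at most $\tau$. This is clear for $\tau=0$. For $\tau>0$, each is a combination of at most $2^r$ characters with coefficients of absolute value at most $4r^2$.

Averaging $2yg\le1+g^2$ over $Y$ gives $M\le1+\tau$. This forces $|H|<r$, and the choice $T=H\cup\{0\}$ proves (2.2).

For (2.3), negate $y$ if necessary so that $b_0=s$, and take $T=\{t\in H:\chi_t(w)=-1\}$. Then $g(u+w)=-g(u)$, so $\mathbf E_G[2g+2g_-^2]=M$. Pointwise,
$$2yg-2g\le2(1-y)g_-\le\tfrac12(1-y)^2+2g_-^2\le1-y+2g_-^2 .$$
Averaging over $Y$ gives $2M\le1-s+M+\tau$. □

## 3 Symmetric Submodular Functions

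### 3.1 Existence and Non-existence of Small Parity Templates

For cut functions, small parity templates exist. By Hoeffding's inequality, some list of $\lceil k/\varepsilon^2\rceil$ patterns has $z\cdot w=1$ for at least a $1/2-\varepsilon$ fraction of its members, for every $w\ne0$. Every edge cut by some $A_j$ is then cut by at least that fraction of the sets $S_z$. Submodular functions behave differently.

**Theorem 3.1** *Consider nonnegative symmetric submodular criteria.*

*(i) If a parity template of size $m$ has ratio $\alpha$, then*
$$\alpha\le\frac12-\frac{k-\log m-251}{500k}.$$
*For every $\gamma>0$, the same bound with $\gamma$ added holds even if the ratio is required only on ground sets with $O_\gamma(k)$ elements.*

*(ii) For $0<\varepsilon<1/2$, some parity template of size at most $2k\cdot2^{(1-2\varepsilon)k}$ has ratio $1/2-\varepsilon$.*

The hard instances come from the next proposition. On a first reading one may take $\gamma=\tau=0$, when all error terms vanish and $f$ is an explicit polynomial.

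**Proposition 3.2** *For every $\gamma\ge0$ there is a multiset $X$ in $\mathbb F_2^k$, equal to $\mathbb F_2^k$ if $\gamma=0$ and of size $O_\gamma(k)$ otherwise, with the following property. Put $A_j=\{u\in X:u_j=1\}$ for all $j$. Fix $j$, and let $\sigma:\mathbb F_2^k\to[-1,1]$ satisfy $\sigma(z+e_j)=-\sigma(z)$. Then there is a nonnegative symmetric submodular $f$ with $f(\emptyset)=0$, $\max f=f(A_j)=1$ and*
$$\Big|f(S_z)-\Big(\frac12-\frac{\sigma(z)}{500}\Big)\Big|\le\gamma\qquad(z\ne0,e_j).$$
*The value $f(S_z)$ depends on $\sigma$ only through $\sigma(z)$.*

*Proof* Let $\tau=0$ if $\gamma=0$, and otherwise let $\tau\in(0,1/10]$ be sufficiently small in terms of $\gamma$. All constants in $O(\tau)$ are absolute. Take $\delta$ from Lemma 2.3 and let $X$ be a $(\delta/3)$-biased multiset of the stated size.

Write $A=A_j$. Deleting coordinate $j$ turns $A$ and $\bar A$ into multisets in $G=\mathbb F_2^{k-1}$. Their indicators on $X$ are $(1\mp\chi_{e_j})/2$, so both have bias at most $(2\delta/3)/(1-\delta/3)\le\delta$. Write a pattern as $z=(t,z_j)$ with $t\in G$.

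*Construction.* For $x\in[-1,1]^A$ and $y\in[-1,1]^{\bar A}$, put
$$a_t=\mathbf E_A[x\chi_t],\qquad b_t=\mathbf E_{\bar A}[y\chi_t].$$
A set is encoded by the vector $(x,y)$ that is $+1$ on the set and $-1$ elsewhere.

Let $\psi(\xi)=\operatorname{sgn}(\xi)\max\{|\xi|-\tau,0\}^5$. Let $\phi$ be an even $C^2$ function that vanishes on $[-\tau,\tau]$, satisfies $0\le\phi''\le2$, and has $\phi''=2$ outside $[-2\tau,2\tau]$. Thus $0\le\phi(\xi)\le\xi^2$ and $|\phi'(\xi)|\le2|\xi|$. For $\tau=0$, these functions are $\xi^5$ and $\xi^2$. For $t\neq0$ define
$$P_t(x)=\tfrac12\big[\psi(a_t+a_0)+\psi(a_t-a_0)\big],\qquad L_t(x)=P_t(x)-\psi(a_t),$$
and define $P_t(y),L_t(y)$ in the same way from $b_t,b_0$. With all sums over $t\ne0$, set

$$U=(1-a_0^2)(1-b_0^2)-\sum_t\phi(a_t)\phi(b_t),$$
$$\begin{aligned}V&=\sum_t\sigma(t,0)\big[P_t(x)P_t(y)-L_t(x)L_t(y)\big]\\&=\sum_t\sigma(t,0)\big[P_t(x)\psi(b_t)+\psi(a_t)L_t(y)\big],\end{aligned}\tag{3.1}$$
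$$F=\frac{1-a_0b_0}{2}+\frac U{10}-\frac V{500}.$$

These formulas treat $x$ and $y$ alike, and $F(-x,-y)=F(x,y)$.

By (2.1), every argument of $\psi$ has absolute value at most $1+\tau$. In that range $|\psi|\le1$, $0\le\psi'\le5$ and $|\psi''|\le20$. By (2.2),
$$\sum_t\psi'(a_t)\le5+O(\tau),\qquad\sum_t|\psi''(a_t)|\le20+O(\tau),\tag{3.2}$$
and likewise for $b$.

Put $\partial_u=|A|\,\partial/\partial x_u$ for $u\in A$, and $\partial_u=|\bar A|\,\partial/\partial y_u$ for $u\in\bar A$. For $u,v\in A$ we have $\partial_ua_t=\chi_t(u)$, and therefore
$$\begin{aligned}\partial_uP_t(x)&=\chi_t(u)\,\psi'\big(a_t+\chi_t(u)a_0\big),\\ \partial_u\partial_vP_t(x)&=\big(1+\chi_t(u+v)\big)\,\psi''\big(a_t+\chi_t(u)a_0\big).\end{aligned}\tag{3.3}$$
We show that $\partial_u\partial_vF\le O(\tau)$ throughout $[-1,1]^X$.

*Two elements on the same side.* It suffices to treat $u,v\in A$. Put $w=u+v$, define $s$ and $H$ from $y$ as in Lemma 2.3, and let
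$$K=1-s^2-\sum_{t\in H:\ \chi_t(w)=-1}b_t^2 .$$
Inequalities (2.2) and (2.3) say that
$$K\ge\sum_{t\in H:\ \chi_t(w)=1}b_t^2-\tau,\qquad K\ge s(1-s)-\tau.\tag{3.4}$$
The properties of $\phi$ give
$$\partial_u\partial_vU=-2(1-s^2)-\sum_t\phi''(a_t)\phi(b_t)\chi_t(w)\le-2K.$$

We bound the two parts of the last line of (3.1) separately. The number $\psi(b_t)$ vanishes outside $H$, and $|\psi(b_t)|\le(1-s)^3b_t^2$ by (2.1). So (3.3) and (3.4) give
$$\sum_t|\partial_u\partial_vP_t(x)|\,|\psi(b_t)|\le40(1-s)^3K+O(\tau).$$
Next, $L_t(y)=10b_t^3b_0^2+5b_tb_0^4+O(\tau)$. By (2.1),
$$|L_t(y)|\le s(1-s)\big[10s(1-s)^2+5s^3\big]+O(\tau).$$
So (3.2) and (3.4) give
$$\sum_t|\psi''(a_t)|\,|L_t(y)|\le\big[200s(1-s)^2+100s^3\big]K+O(\tau).$$
Comparison with the binomial expansion of $100((1-s)+s)^3$ shows that the two coefficients of $K$ sum to at most $100$. Since $K\ge-\tau$, we obtain $|\partial_u\partial_vV|\le100K+O(\tau)$. Hence
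$$\partial_u\partial_vF\le-\frac{2K}{10}+\frac{100K}{500}+O(\tau)=O(\tau).$$

*Two elements on opposite sides.* Let $u\in A$ and $v\in\bar A$. By Cauchy–Schwarz and (2.2),
$$\partial_u\partial_vU\le4|a_0b_0|+\sum_t|\phi'(a_t)\phi'(b_t)|\le4+O(\tau).$$
By (3.3), $|\partial_uP_t(x)|\le5$. Up to sign, $\partial_vL_t(y)$ is a difference of two values of $\psi'$, so its absolute value is also at most $5$. Now (3.1) and (3.2) give $|\partial_u\partial_vV|\le50+O(\tau)$. Hence
$$\partial_u\partial_vF\le-\frac12+\frac4{10}+\frac{50}{500}+O(\tau)=O(\tau).$$

*The set function.* For a sufficiently large absolute constant $C$, the function
$$\frac{F+C\tau\big(4-(a_0+b_0)^2\big)}{1+4C\tau}$$
has nonpositive mixed second derivatives on $[-1,1]^X$. Integrating over two-dimensional faces shows that its restriction $f$ to the vertices is submodular. It is also symmetric.

At $\emptyset$ and at $A$, all coefficients with $t\ne0$ have absolute value at most $\tau$, so $U=V=0$. Thus $f(\emptyset)=0$ and $f(A)=1$. Nonnegativity follows from $2f(S)=f(S)+f(\bar S)\ge f(\emptyset)+f(X)=0$.

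To see that $A$ is a maximizer, put $\mu=1-\min\{|a_0|,|b_0|\}$. Then $(1-a_0b_0)/2\le1-\mu/2$ and $U\le2\mu$. By (2.1), $|\psi(a_t)|\le\mu a_t^2$ and $|\psi(b_t)|\le\mu b_t^2$. Since $|P_t|\le1$ and $|L_t|\le2$, (2.2) gives $|V|\le3(1+\tau)\mu$. Therefore $F\le1$, and so $f\le1$.

Finally, let $z=(t,z_j)$ with $t\ne0$. The set $S_z$ is encoded by $x=-(-1)^{z_j}\chi_t$ and $y=-\chi_t$. So $a_t,b_t\in\{\pm1\}$ have product $(-1)^{z_j}$. All other coefficients, including $a_0$ and $b_0$, have absolute value at most $\tau$. Only the term $t$ survives in the sums, giving $U=O(\tau)$ and $V=\sigma(z)(1+O(\tau))$. This proves the remaining assertions. □

*Proof of Theorem 3.1* (i) Let $Z$ be the set of patterns used by the template, so that $|Z|\le m$. Take the signing of Lemma 2.2, and construct $f_j$ from $\sigma_j$ by Proposition 3.2. The bound $f_j(S_z)\le\frac12-\sigma_j(z)/500+\gamma$ holds unless $z=e_j$, when it fails by at most $251/500$. Hence every pattern satisfies
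$$\frac1k\sum_jf_j(S_z)\le\frac12-\frac{\sum_j\sigma_j(z)-251}{500k}+\gamma.\tag{3.5}$$
The same holds for $\bar S_z$. For $z\in Z$ we have $\sum_j\sigma_j(z)\ge k-\log m$. Averaging (3.5) over any lottery on the template proves the claim.

(ii) Choose uniformly one of the $k$ cyclic intervals of $\lfloor2\varepsilon k\rfloor$ coordinates. Set $z$ to zero there and choose its other coordinates uniformly. Coordinate $j$ is free with probability at least $1-2\varepsilon$. In that event, (1.1) and symmetry give expected value at least $f_j(A_j)/2$. At most $k2^{k-\lfloor2\varepsilon k\rfloor}$ patterns occur. □

**Example 3.3** Keep only the $2^{k-1}$ patterns of odd weight. For every $w\ne0$, at least half of them have $z\cdot w=1$, so this template has ratio $1/2$ for cuts. Now let $\sigma_j(z)$ be $1$ on odd patterns and $-1$ on even ones. By (3.5), its ratio for symmetric submodular criteria is at most $0.498+0.502/k$.

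### 3.2 Existence and Non-existence of Small General Templates

**Theorem 3.4** *Let $d=\lceil\log k\rceil$ and let $q\ge2$ be even. There is an explicit distribution on at most $q^{2dq}$ Boolean functions with the following property. For arbitrary sets $A_1,\dots,A_k$, every nonnegative submodular $f$ and every $j$, the resulting set $S$ satisfies*
$$\mathbf Ef(S)\ge\frac14\Big(1-\frac1q\Big)^{d-1}\big(f(A_j)+f(\bar A_j)\big).$$
*In particular, for $0<\varepsilon<1/2$, some template of size at most $2^{(2d^2/\varepsilon)\log(d/\varepsilon)}$ has ratio $1/2-\varepsilon$ for symmetric criteria.*

*Proof* Pad the list with empty sets, and place the $2^d$ sets at the leaves of a complete binary tree. For each height $i=1,\dots,d$, choose two uniformly random tables $\pi_i,\pi_i':\mathbb Z_q\to\mathbb Z_q$, with all entries independent.

Each node carries a map $X\to\mathbb Z_q$. A leaf carries the indicator of its set. A node of height $i$ whose children carry $h$ and $h'$ carries
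$$u\longmapsto\pi_i(h(u))+\pi_i'(h'(u)).$$
All nodes of one height use the same two tables. Let $S$ be the preimage of $\{0,\dots,q/2-1\}$ under the map at the root. There are $q^{2dq}$ choices of tables, and each defines a Boolean combination of the sets.

Fix $j$, and let $h_i$ be the map at the ancestor of leaf $j$ of height $i$. Let $\Lambda_p\subseteq\mathbb Z_q$ contain each residue with probability $p$, independently of the other residues and of the tables. Define
$$\Phi_i(p)=\mathbf Ef\big(h_i^{-1}(\Lambda_p)\big).$$
We claim that for $i\ge1$ and every fixed $\Lambda\subseteq\mathbb Z_q$,
$$\mathbf Ef\big(h_i^{-1}(\Lambda)\big)\ge\Phi_{i-1}(|\Lambda|/q).\tag{3.6}$$

Let $\pi$ be the table of height $i$ that is applied to $h_{i-1}$, and condition on all other tables. Then $h_i(u)=\pi(h_{i-1}(u))+g(u)$, where $h_{i-1}$ and $g$ are fixed. On the block $B_c=h_{i-1}^{-1}(c)$, the selected set is
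$$\{u\in B_c:\pi(c)+g(u)\in\Lambda\}.$$
It depends only on $\pi(c)$, so different blocks are independent. It contains each element of $B_c$ with probability $|\Lambda|/q$. Lemma 2.1, averaged over the conditioning, gives (3.6).

Put $M=f(A_j)+f(\bar A_j)$. Nonnegativity gives $\Phi_0(p)\ge p(1-p)M$. The variable $p'=|\Lambda_p|/q$ satisfies $\mathbf E[p'(1-p')]=(1-1/q)p(1-p)$. Induction with (3.6) therefore yields
$$\Phi_i(p)\ge(1-1/q)^i\,p(1-p)M.$$
A last application of (3.6) gives $\mathbf Ef(S)\ge\Phi_{d-1}(1/2)$, which is the stated inequality.

For symmetric criteria the ratio is at least $1/2-d/(2q)$. Take for $q$ the power of two with $d/(2\varepsilon)\le q<d/\varepsilon$. □

The loss of $\varepsilon$ is necessary.

**Theorem 3.5** *Already for cut functions, a template of ratio $1/2$ has size at least $2^{k-1}$, and a template of positive ratio has size at least $k$.*

*Proof* Take $X=\mathbb F_2^k$ and $A_j=\{u:u_j=1\}$. Let the template produce $T_1,\dots,T_m$, where $2m<2^k$. Given probabilities $p_i$, represent $u\in X$ by the unit vector with entries $\pm\sqrt{p_i}$, the sign recording whether $u\in T_i$. Among more than $2m$ unit vectors in $\mathbb R^m$, two have positive inner product [13]. The corresponding pair is separated with probability less than $1/2$.

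By the minimax theorem, there are nonnegative weights on pairs, with total $1$, such that every $T_i$ separates weight less than $1/2$. Assign each pair to a coordinate in which its ends differ, and let $f_j$ be the cut function of the pairs assigned to $j$. Then $A_j$ maximizes $f_j$ and $\sum_jf_j(A_j)=1$, whereas $\sum_jf_j(T_i)<1/2$ for all $i$.

If $m<k$, some pair is separated by no $T_i$, and that single edge rules out every positive ratio. □

### 3.3 Discussion on the Results

*The hard functions.* In Proposition 3.2, the bilinear perturbation $\sum_t\sigma(t,0)a_tb_t$ would give the desired values, but its second derivatives across $A$ can be exponentially large. Higher powers control those derivatives at the price of curvature within each side. Absorbing that curvature by a concave function of $|S|$ would raise the values $f(S_z)$. The term $U$ absorbs it while vanishing on all the sets $S_z$, exactly so when $\tau=0$.

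*Smaller ratios.* Theorem 3.1 does not extend to all constant ratios. Arrange the coordinates in a square, padding if necessary, and take $z=a\otimes b$ with $a,b$ uniform. The unit pattern $e_i\otimes e_l$ is the sum of the four patterns obtained by optionally adding $e_i$ to $a$ and $e_l$ to $b$. For symmetric $f$, (1.1) says that $f$ is subadditive under $\Delta$. This gives a parity template of ratio $1/4$ and size $2^{O(\sqrt k)}$.

*Lower bounds for general templates.* A superpolynomial lower bound at any fixed ratio below $1/2$ would imply one for constant-query binary codes of the following kind. To our knowledge no such bound is known. The proof borrows the use of noise-sensitive monotone functions from hardness amplification [11].

**Proposition 3.6** *Fix $r\ge2$ and $\varepsilon>0$. Suppose that a code $\{0,1\}^k\to\{0,1\}^m$ has, for each $j$, a random $r$-tuple of individually uniform positions whose bits always determine message bit $j$. Then some template of size $(2m)^{O_{r,\varepsilon}(1)}$ has ratio $1/2-\varepsilon$ for symmetric criteria.*

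*Proof* Let $S$ be the set produced by a uniform coordinate of the code, complemented with probability $1/2$. For submodular $g$, the function $T\mapsto g(T)+g(\bar T)-g(\emptyset)-g(X)$ is nonnegative, symmetric, submodular and zero at $\emptyset$. By [4, Lemma 2.5], the value of such a function at a Boolean combination of $r$ sets is at most the sum of its values at those sets. Hence $\mathbf Eg(S)\ge\mathbf Eg(R)$, where $R$ is uniform on $\{A_j,\bar A_j\}$ with probability $1/r$, and uniform on $\{\emptyset,X\}$ otherwise.

Apply recursive ternary majority of depth $h$, elementwise, to $3^h$ independent copies of $S$. With the other copies fixed, the result has the form $(S\cap B)\cup B'$, so its $f_j$-value is submodular in $S$. We may therefore replace the copies one at a time by copies of $R$ without increasing the expectation.

In $R$, the bits that select $A_j$ and $\bar A_j$ are unbiased and have correlation $\rho=1-2/r$. Each level of majority replaces $\rho$ by $(3\rho+\rho^3)/4$, so $\rho\to0$. For a depth depending only on $r$ and $\varepsilon$, the result is $A_j$ or $\bar A_j$ with probability at least $1/2-\varepsilon$. □

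## 4 Asymmetric Submodular Functions

**Theorem 4.1** *Consider arbitrary nonnegative submodular criteria, and let $0<\varepsilon<1/4$.*

*(i) The least size $m$ of a parity template of ratio $1/4-\varepsilon$ satisfies*
$$(1-1000\varepsilon)k-751\le\log m\le(1-4\varepsilon)k+\log4k.$$

*(ii) The template of Theorem 3.4 has ratio $1/4-\varepsilon/2$.*

*(iii) Every template of ratio $1/4$ has size at least $\frac12\binom k{\lfloor k/2\rfloor}$.*

*Proof* (i) Take the functions $f_j$ from the proof of Theorem 3.1 with $\gamma=0$. In the notation of Proposition 3.2, put
$$\tilde f_j=\frac{f_j}2+\frac{a_0-b_0}4 .$$
The second term is modular, and both terms are maximized at $A_j$. So $\tilde f_j$ is submodular with maximum $\tilde f_j(A_j)=1$.

When $x$ or $y$ is constantly $1$ or constantly $-1$, we have $U=V=0$. Consequently
$$f_j(S)\ge f_j(S\cap A_j)+f_j(S\cup A_j)-1=\frac{a_0-b_0}2.$$
Applying this to $\bar S$ shows that $\tilde f_j\ge0$.

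On $S_z$ and $\bar S_z$, the modular term vanishes unless $z=e_j$, when it is at most $1/2$. So (3.5) bounds the ratio by $\frac14-(k-\log m-751)/(1000k)$, which gives the lower bound. For the upper bound, repeat the proof of Theorem 3.1(ii) with intervals of length $\lfloor4\varepsilon k\rfloor$ and a random complementation.

(ii) This is the inequality of Theorem 3.4, with $f(\bar A_j)\ge0$.

(iii) Repeat the proof of Theorem 3.5 on the vectors of weight $\lfloor k/2\rfloor$. Replace each weighted pair by two opposite arcs of half its weight. Every arc $(u,v)$ can be assigned to a coordinate with $u_j=1$ and $v_j=0$. The optima of the resulting directed cut functions sum to $1$, while every candidate cuts total weight less than $1/4$. □

## 5 Algorithmic Corollaries

Choosing symmetric differences adaptively does not remove the exponential cost.

**Corollary 5.1** *Fix $0<\varepsilon<1/500$. Consider a deterministic algorithm that receives maximizers of, and value oracles for, $k$ nonnegative symmetric submodular criteria, and lists a $(1/2-\varepsilon)$-randomized solution. Suppose that it queries and lists only sets $S_z$ and their complements. Then on some instance with $O_\varepsilon(k)$ elements it queries or lists $2^{\Omega_\varepsilon(k)}$ sets.*

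*Proof* Use the ground set of Proposition 3.2 with $\gamma=(1/500-\varepsilon)/2$. Suppose that the algorithm always uses at most $m$ patterns on it, and put $\ell=\log2m$. Treat the listed sets as final queries. An adversary maintains a set $W$ of patterns, initially empty, and fixes a signing on the edges that meet $W$.

When a pattern outside $W$ is queried, add it. Then add, one at a time, any pattern that has more than $\ell$ neighbours in the current set. The set never reaches size $2m$, since it would then span more than $m\ell$ edges, contrary to Lemma 2.2.

Let $B$ be the batch just added. Apply Lemma 2.2 to $B$, and use that signing on the edges that meet $B$ and are not yet fixed. Each $z\in B$ had at most $\ell$ neighbours in the old $W$, so
$$\sum_j\sigma_j(z)\ge k-\log|B|-2\ell\ge k-3\ell.$$
By the last assertion of Proposition 3.2, these numbers determine the answer to the query. At every stage, setting the unfixed edges to zero gives an instance consistent with all answers.

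At the end, (3.5) gives $\varepsilon\ge(k-3\ell-251)/(500k)-\gamma$. Thus $3\ell\ge500\gamma k-251$. □

Theorem 3.4 does not require the sets to be optimal, so it combines with any single-criterion algorithm.

**Corollary 5.2** *Fix $0<\varepsilon<1/4$. Given sets $B_j$ with $f_j(B_j)\ge\rho\max f_j$, one can deterministically list a lottery on $k^{O_\varepsilon(\log k\log\log k)}$ sets, as $k\to\infty$, without any value query. Its ratio is $\rho(1/2-\varepsilon)$ for symmetric criteria and $\rho(1/4-\varepsilon)$ in general. Each set takes $O(k|X|)$ table look-ups and additions to compute.*

## 6 Concluding Remarks

Two gaps remain for symmetric criteria. For parity templates, subexponential size is possible at ratio $1/4$ and impossible at any fixed ratio above $0.498$. We have not optimized the constant $500$, and we do not know where the transition occurs.

For arbitrary templates at a fixed positive ratio below $1/2$, the least size lies between $k$ and $k^{O(\log k\log\log k)}$. We do not know whether polynomial size is attainable. By Proposition 3.6, ruling it out would also give a superpolynomial lower bound for constant-query binary codes with uniform queries and exact decoding.
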